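# Time-Weighted Deep Pontryagin Learning with Wide Networks Converges Globally on Regular Jump-Diffusion Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Pontryagin learning regresses backpropagated adjoint labels on the state and improves a control network through the Hamiltonian. Convergence of the trained networks was left open when the method was introduced. We show that the original algorithm can diverge on a scalar linear-quadratic problem. We then prove global convergence for a time-weighted variant, trained by projected stochastic gradient descent on its own trajectories. We assume Lipschitz dynamics with finite jump activity, a smooth value function, and a Bellman Hamiltonian that is strongly concave in the action. Drift, volatility and jump sizes may all be controlled. The horizon is arbitrary, and neither ellipticity, concavity in the state nor exploration is required. For wide two-layer networks trained near their initialization, we bound the expected optimality gap of a random iterate, accounting for approximation, time discretization, sampling and optimization. Only the exact solution has to be approximable. For drift-controlled interacting systems with additive noise and trigonometric rewards, under an explicit dimension-independent bound on the horizon, we verify all hypotheses from the data. The total training cost is then polynomial in the dimension and the inverse accuracy.

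## 1. Introduction

Simulation-based neural solvers have become a standard tool in high-dimensional stochastic control. They simulate the state under the current control network and adjust its parameters by stochastic gradient descent (SGD), as in Han and E (2016). Dupret and Cheridito (2026) recently proposed such a solver for jump-diffusions, based on the Pontryagin maximum principle (PMP). Their deep PMP method differentiates the realized reward along a path with the actions frozen, fits an adjoint network to these labels, and updates the control pointwise. They prove that the ideal regression target converges to the continuous-time adjoint. They leave open the convergence of the trained algorithm, with its statistical, approximation and optimization errors.

This question faces three obstacles. The parameter updates are not the gradient of any objective. The training distribution changes with the control, and when the volatility is controlled, the path laws of two controls can be mutually singular. Finally, the regression target is the adjoint of the current network, which may be much harder to approximate than the solution.

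One stream of literature studies iterations in function space. It includes the proximal method of Reisinger et al. (2023), the gradient flow of Zhou and Lu (2023), and the population-level adjoint iteration of Huh et al. (2026). Domingo-Enrich and Han (2026) characterize the critical points of related adjoint-matching losses. A second stream gives error estimates for neural schemes without proving that training succeeds (Han and Long, 2020; Bokanowski et al., 2026). Closer to our question, Gelphman et al. (2026) prove that a biased SGD reaches stationary points. Cohen et al. (2025) derive the infinite-width limit of an actor-critic method and show that its fixed points are optimal, but do not prove convergence to them. In discrete time, the global results of Wang et al. (2020) assume bounded distribution shift and approximability of the action-value functions of intermediate policies.

In this paper, we give a complete convergence theory for a modification of deep PMP. The main change is to weight the training losses by $\mathrm e^{\lambda t}$. We also regress all three adjoint components, ascend the Hamiltonian, and project actions and parameters. We call a problem *regular* if it satisfies Assumptions 2.1 and 2.2: essentially, Lipschitz dynamics, a smooth value function and strong concavity in the action.

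First, for regular problems and nearly linear parametrizations, Theorem 4.2 bounds the global optimality gap after $K$ SGD steps. Each step uses one trajectory, and both networks use the same learning rate. Second, Theorem 4.3 applies this to randomly initialized two-layer networks of finite width. With cosine activation, it gives convergence for every regular problem. Third, Proposition 5.1 shows that the original algorithm can diverge, and that exponential growth of the weights is necessary for Theorem 4.2. Finally, Theorem 5.2 proves a polynomial total cost for a class of interacting systems on a dimension-independent horizon, with no hypothesis on the unknown solution. To our knowledge, these are the first global guarantees for SGD-trained neural solvers with controlled, possibly degenerate, diffusion and jumps.

The proof rests on one observation. The bias of a frozen-action label depends only on later control errors *along the same trajectory*. In an exponentially weighted norm, this bias is a small fraction of the control error. The labels therefore behave like noisy observations of the exact solution, whatever the current control, and we never compare the laws of two different controls.

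Several ingredients are borrowed. Exponential norms and comparison with a decoupling field are classical for backward equations (El Karoui et al., 1997; Ma et al., 1994). Deducing convergence from monotonicity at a single point follows Tsitsiklis and Van Roy (1997) and Kakade et al. (2011). Measuring errors under the learner's own distribution follows Ross et al. (2011), who need an expert to supply the labels. Discrete-time conditions close to our Assumption 2.2(ii) appear in Blanchet et al. (2026), where they propagate residual bounds that are uniform in the state; see also Chen et al. (2024) on optimization landscapes. Our networks operate in the lazy regime of Chizat et al. (2019).

## 2. Preliminaries

Fix $T>0$ and a filtered probability space with a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mathsf N$ on $[0,T]\times E$. The compensator is $\nu(dz)dt$, with $\bar\nu:=\nu(E)<\infty$, and $\widetilde{\mathsf N}$ is the compensated measure. Jump terms are omitted if $\bar\nu=0$. The initial $\sigma$-field contains $X_0$ and any auxiliary randomization.

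Let $A\subseteq\mathbb R^m$ be closed and convex. Over predictable square-integrable $A$-valued controls, we maximize
$$J(\alpha)=\mathbb E\Big[\int_0^T f(t,X^\alpha_t,\alpha_t)\,dt+F(X^\alpha_T)\Big],$$
where $X^\alpha$ takes values in $\mathbb R^n$, starts at $X_0$, and solves
$$dX^\alpha_t=b(t,X^\alpha_t,\alpha_t)dt+\sigma(t,X^\alpha_t,\alpha_t)dW_t+\int_E\gamma(t,X^\alpha_{t-},\alpha_t,z)\widetilde{\mathsf N}(dt,dz).\tag{2.1}$$
We write $J^*=\sup J$. Matrices and tensors carry the Frobenius norm, and $\nabla$ without a subscript acts on $x$.

Let $\mathbb U=\mathbb R^n\times\mathbb R^{n\times d}\times L^2(\nu;\mathbb R^n)$, with its Hilbert inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $U=(p,q,r)$ and $2\le k\le10$, put $|U|_k=|U|+\|r\|_{L^k(\nu)}$. By interpolation, $|U|_k\le2|U|_{10}$. With $B=(b,\sigma,\gamma)$, the Pontryagin Hamiltonian is
$$H(t,x,a,U)=f(t,x,a)+\langle B(t,x,a),U\rangle .$$

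We use two constants $L,S\ge1$. Our bounds depend exponentially on $L$, which controls operator norms. They depend polynomially on $S$, which controls sizes that typically grow with the dimension.

**Assumption 2.1.** The numbers $n,m,d,\bar\nu$ and $\mathbb E|X_0|^{10}$ are at most $S$. The coefficients are Borel and $C^1$ in $(x,a)$. On $[0,T]\times\mathbb R^n\times A$:

(i) $|\partial_xB\,y+\partial_aB\,y'|_{10}\le L(|y|+|y'|)$ for all $y,y'$, and $|B(t,0,a)|_{10}\le S+L|a|$;

(ii) $|B(t,x,a)-B(t',x,a)|\le S(1+|x|+|a|)|t-t'|^{1/2}$;

(iii) $|\nabla_xf|+|\nabla_af|+|\nabla F|\le S(1+|x|+|a|)$ and $|f(t,0,a)|\le S(1+|a|)^2$.

For frozen coefficients $B\in\mathbb U$, let
$$\mathcal L^Bg=b\cdot\nabla g+\tfrac12\operatorname{Tr}[\sigma\sigma^\top\nabla^2g]+\int_E\big(g(\cdot+\gamma)-g-\gamma\cdot\nabla g\big)d\nu ,$$
acting componentwise on vector fields.

**Assumption 2.2.** There are $V\in C^{1,2}([0,T]\times\mathbb R^n)$, with $V(T,\cdot)=F$ and $P:=\nabla V\in C^{1,2}$, and an $A$-valued feedback $\alpha^*$, such that the Bellman Hamiltonian
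$$\mathcal H(t,x,a)=\partial_tV(t,x)+\mathcal L^{B(t,x,a)}V(t,x)+f(t,x,a)$$
has the following properties. We write $G^*(t,x)=\nabla_a\mathcal H(t,x,\alpha^*(t,x))$ and suppress $(t,x)$.

(i) *(HJB equation)* $\mathcal H(a)\le\mathcal H(\alpha^*)=0$ for all $a\in A$.

(ii) *(Strong concavity in the action)* For all $a\in A$,
$$(\nabla_a\mathcal H(a)-G^*)\cdot(\alpha^*-a)\ge L^{-1}|a-\alpha^*|^2,$$
$$|\nabla_a\mathcal H(a)-G^*|\le L|a-\alpha^*|,\qquad|\nabla_x\mathcal H(a)-\nabla_x\mathcal H(\alpha^*)|\le L|a-\alpha^*|.$$

(iii) *(Smoothness)* We have $|\alpha^*|\le S+L|x|$ and $|P|+|\nabla P|\le S(1+|x|)$. For some $\beta\in(0,1]$, each $g\in\{\partial_tP,\nabla P,\nabla^2P\}$ satisfies $|g|\le S(1+|x|)^2$ and
$$|g(t,x)-g(t',x')|\le S(1+|x|+|x'|)^2\big(|x-x'|+|t-t'|^{1/2}\big)^\beta .$$
Each $g\in\{\alpha^*,G^*\}$ satisfies $|g(t,x)-g(t',x')|\le S\big(|x-x'|+(1+|x|)|t-t'|^{\beta/2}\big)$.

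One standard example is the linear-quadratic regulator with controlled volatility and jumps and a positive definite control cost. Another is $b=b_0(x)+a$, $\sigma=I$, $\gamma=\gamma(z)$ and $f=f_0(x)-|a|^2/2$, with $A=\mathbb R^n$ and $b_0,f_0,F\in C_b^\infty$. There, classical parabolic regularity gives a smooth $V$ for every $T$, and $\mathcal H=-|a-\nabla V|^2/2$, however nonconcave the rewards are.

As in Dupret and Cheridito (2026), a vector field $g$ determines an adjoint triple
$$\mathcal U[g](t,x,a)=\Big(g(t,x),\ \nabla g(t,x)\sigma(t,x,a),\ g(t,x+\gamma(t,x,a,\cdot))-g(t,x)\Big).$$
Differentiating $\mathcal H$ gives
$$\nabla_a\mathcal H=\nabla_aH(\cdot,\mathcal U[P]),\qquad\nabla_x\mathcal H=\partial_tP+\mathcal L^BP+\nabla_xH(\cdot,\mathcal U[P]),\tag{2.2}$$
where derivatives of $H$ are taken at fixed $U$. Differentiation under the jump integral is allowed because the difference quotients are bounded in $L^2(\nu)$ and $\nu$ is finite. By (i), the map $x'\mapsto\mathcal H(t,x',\alpha^*(t,x))$ is maximal at $x$. Hence $\nabla_x\mathcal H(\alpha^*)=0$, and
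$$|\nabla_x\mathcal H(t,x,a)|\le L|a-\alpha^*(t,x)|.\tag{2.3}$$

**Constants.** Throughout, $C$ depends only on $L$, $T$ and the weight parameter $\lambda$ introduced below. The letter $Q$ denotes a constant of the form $CS^c$ with an absolute exponent $c$. Both may change from line to line.

## 3. Methodology

Assumptions 2.1 and 2.2 are in force in this section and the next. Let $h=T/N\le1/S$ and $t_i=ih$. Draw independent quadrature marks $\zeta_i\sim\nu/\bar\nu$, and define the random linear map
$$\mathcal I_i(p,q,r)=hp+q\Delta W_i+\int_Er(z)\,\mathsf N((t_i,t_{i+1}],dz)-h\bar\nu\,r(\zeta_i).$$
We write $\mathbb E_i$ for expectation given $X_0$ and the noise and marks of the steps before $i$.

Let $\Pi_x$ be the projection onto $\{a\in A:|a|\le S+L|x|\}$. This convex set contains $\alpha^*(t,x)$. A Borel function $u:[0,T]\times\mathbb R^n\to\mathbb R^m$ generates the trajectory
$$u_i=u(t_i,X_i),\qquad a_i=\Pi_{X_i}u_i,\qquad X_{i+1}=X_i+\mathcal I_i(B_i).\tag{3.1}$$
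A subscript $i$ on a function denotes evaluation at $(t_i,X_i,a_i)$. The frozen-action labels are defined by $\widehat p_N=\nabla F(X_N)$ and
$$\widehat p_i\cdot y=h\nabla_xf_i\cdot y+\widehat p_{i+1}\cdot\big(y+\mathcal I_i(\partial_xB_i\,y)\big),\qquad y\in\mathbb R^n.\tag{3.2}$$

For a square-integrable random vector $Y$, define $\mathcal R_iY\in\mathbb U$ by
$$h\langle\mathcal R_iY,U\rangle=\mathbb E_i[Y\cdot\mathcal I_i(U)],\qquad U\in\mathbb U.\tag{3.3}$$
Then $Z_i:=\mathcal R_i\widehat p_{i+1}$ is the discrete adjoint triple of the current control. Up to quadrature, it is the triple in Proposition 3.3 of Dupret and Cheridito (2026). We compare it with $U_i^*:=\mathcal U[P]_i$, which is built from the true value function but evaluated on the current trajectory. The comparison uses
$$w_i=\mathrm e^{\lambda(t_i-T)},\qquad\langle Y,Y'\rangle_w=\mathbb E\sum_{i<N}hw_i\langle Y_i,Y_i'\rangle,\qquad\|Y\|_w^2=\langle Y,Y\rangle_w .$$

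**Proposition 3.1.** If $\lambda\ge16L^2$, then for every $u$,
$$\|Z-U^*\|_w\le\frac{4L}{\sqrt\lambda}\|\alpha^*-a\|_w+Qh^{\beta/2}.$$

See Appendix 7.2 for the proof. Now let $p$ be a candidate adjoint field, $C^1$ in $x$, and put
$$U_i=\mathcal U[p]_i,\qquad G_i=\nabla_aH(t_i,X_i,a_i,U_i)-L^3(u_i-a_i).\tag{3.4}$$
The last term acts only when the projection is active; it comes from the normal map of Robinson (1992). The corresponding target for $u$ is
$$u^*=\alpha^*+L^{-3}G^*,$$
which equals $\alpha^*$ at interior optima. Define the errors $v_i=u_i^*-u_i$ and $e_i=U_i-U_i^*$.

**Proposition 3.2.** Let $\lambda\ge2^{10}L^6$, and let $u,p,\nabla p$ have at most linear growth. Then
$$\langle G,v\rangle_w+8L^3\langle U-Z,e\rangle_w\ge\frac1{4L}\big(\|v\|_w^2+\|e\|_w^2\big)-Qh^\beta,\tag{3.5}$$
$$\|G\|_w+\|U-Z\|_w\le C\big(\|v\|_w+\|e\|_w\big)+Qh^{\beta/2}.\tag{3.6}$$
The constants do not depend on $u$ or $p$.

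See Appendix 7.3 for the proof. Inequality (3.5) says that the directions $G$ and $Z-U$, which can be estimated by simulation, jointly point towards the exact solution from every pair $(u,p)$.

The actions in (3.1) define an admissible control for (2.1), namely $\bar a_t=a_i$ on $(t_i,t_{i+1}]$. This is the control whose performance we measure.

**Proposition 3.3.** For every $u$ of at most linear growth, $J^*-J(\bar a)\le C\|v\|_w^2+Qh^\beta$.

See Appendix 7.4 for the proof.

## 4. Numerical method

We use one control network $u_\theta(t,x)$ and one adjoint network $p_\phi(t,x)$, with parameters in closed convex sets $\Theta$ and $\Phi$. Let $\langle\cdot,\cdot\rangle_{\zeta_i}$ be the inner product of $\mathbb U$ with $\nu$ replaced by $\bar\nu\delta_{\zeta_i}$.

**Step 1: Weighted regression of the adjoint triple.** With the trajectory frozen and $U_i=\mathcal U[p_\phi]_i$, set
$$\ell(\phi)=\sum_{i<N}w_i\Big(\frac h2\langle U_i,U_i\rangle_{\zeta_i}-\widehat p_{i+1}\cdot\mathcal I_i(U_i)\Big).\tag{4.1}$$
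By (3.3), its expectation is $\frac12\|U-Z\|_w^2$ up to a constant. Correlating labels with noise increments is the usual way to estimate martingale coefficients (Bouchard and Elie, 2008).

**Step 2: Weighted Hamiltonian ascent.** Let $\widehat G_i$ be $G_i$ computed with $\langle\cdot,\cdot\rangle_{\zeta_i}$, so that $\mathbb E_i\widehat G_i=G_i$. The ascent direction is
$$\mathsf g(\theta,\phi)=\sum_{i<N}hw_i\,D_\theta u_\theta(t_i,X_i)^\top\widehat G_i.\tag{4.2}$$

**Algorithm 1 (time-weighted deep PMP).** Start from $(\theta_0,\phi_0)\in\Theta\times\Phi$. For $k=0,\dots,K-1$:

1. Simulate one fresh trajectory (3.1) with $u=u_{\theta_k}$.
2. Compute the labels (3.2) in one backward pass.
3. Set $\phi_{k+1}=\Pi_\Phi(\phi_k-\eta\nabla_\phi\ell(\phi_k))$ and $\theta_{k+1}=\Pi_\Theta(\theta_k+\eta\,\mathsf g(\theta_k,\phi_k))$, where $\Pi_\Phi,\Pi_\Theta$ are Euclidean projections.

Return $(\bar\theta,\bar\phi)=(\theta_k,\phi_k)$ for a uniformly random $k<K$.

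For fields on $[0,T]\times\mathbb R^n$, put $[g]_0=\sup|g(t,x)|/(1+|x|)^2$ and $[g]_1=[g]_0+[\nabla g]_0$.

**Assumption 4.1.** There are $R\ge1$ and $\varepsilon\ge0$ with the following properties.

(i) The sets $\Theta,\Phi$ have diameter at most $R$. The fields $u_\theta,p_\phi,\nabla p_\phi$ are $C^1$ in the parameters. They and their parameter Jacobians are continuous in $x$ and bounded by $R(1+|x|)$.

(ii) There is $(\theta^\circ,\phi^\circ)\in\Theta\times\Phi$ such that, for all $(\theta,\phi)\in\Theta\times\Phi$,
$$[u_\theta+D_\theta u_\theta(\theta^\circ-\theta)-u^*]_0\le\varepsilon,\qquad[p_\phi+D_\phi p_\phi(\phi^\circ-\phi)-\nabla V]_1\le\varepsilon .$$

For models that are linear in their parameters, $\varepsilon$ is just the approximation error of the exact solution. We measure the quality of fixed parameters, on a fresh trajectory, by
$$\operatorname{Err}(\theta,\phi)=J^*-J(\bar a)+\mathbb E\sum_{i<N}h\big(|a_i-\alpha_i^*|^2+|U_i-U_i^*|^2\big).$$

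**Theorem 4.2 (Global convergence of training).** Let Assumptions 2.1, 2.2 and 4.1 hold, with $\lambda\ge2^{10}L^6$ and $h\le1/S$. For all initial parameters, all $\eta>0$ and all $K\ge1$,
$$\mathbb E\operatorname{Err}(\bar\theta,\bar\phi)\le Q\Big(\varepsilon^2+h^\beta+\frac{R^2}{\eta K}+\eta R^4\Big).$$

See Appendix 7.5 for the proof. We next verify Assumption 4.1 for neural networks.

Let $\varsigma\in C^3(\mathbb R)$ be bounded by $1$ together with its first three derivatives. With $y=(1,t,x)$, take both networks of the form
$$\frac1{\sqrt M}\sum_{j=1}^M\big(c_j\,\varsigma(\omega_j\cdot y)-c_j^0\,\varsigma(\omega_j^0\cdot y)\big).\tag{4.3}$$
Both layers $(c_j,\omega_j)$ are trained, starting from $(c_j^0,\omega_j^0)$. Here $|c_j^0|\le1$, and the $\omega_j^0$ are independent with a law $\pi$ on $\mathbb R^{n+2}$. The parameter sets are the Euclidean balls of radius $R_0\ge1$ around the initial values. Following Rahimi and Recht (2008), let $\mathcal B_\pi(R_0)$ be the class of fields $\int c(\omega)\varsigma(\omega\cdot y)\pi(d\omega)$ with $\sup|c|\le R_0$.

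**Theorem 4.3 (Two-layer networks).** Let Assumptions 2.1 and 2.2 hold. Take $\lambda\ge2^{10}L^6$, $h\le1/S$ and $\eta=K^{-1/2}$, and suppose that $\int|\omega|^4d\pi\le R_0^4$.

(i) If $u^*$ and $\nabla V$ are within $\varepsilon_0$ of elements of $\mathcal B_\pi(R_0)$, in $[\cdot]_0$ and $[\cdot]_1$ respectively, then
$$\mathbb E\operatorname{Err}(\bar\theta,\bar\phi)\le Q\Big(\varepsilon_0^2+h^\beta+\frac{R_0^{12}}{\sqrt M}+\frac{R_0^{12}}{\sqrt K}\Big).$$

(ii) If $\varsigma=\cos$ and $\pi$ has full support, then for every $\epsilon>0$ one can choose $R_0$ so that $\mathbb E\operatorname{Err}(\bar\theta,\bar\phi)\le\epsilon$ for all sufficiently large $M,N,K$.

See Appendix 7.6 for the proof.

**Remark 1.** The initial state may be deterministic and the noise may vanish. Nothing is assumed about the adjoints of intermediate controls, the states they visit, or the eigenvalues of a tangent kernel. The number of trajectories needed does not grow with $N$ or $M$.

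**Remark 2.** A run takes at most $QKNM$ arithmetic operations in expectation. It also makes $O(KN)$ expected calls to the samplers, the coefficients, their first derivatives and $\Pi_x$. For fixed $L,T,\lambda,\beta$, the cost of accuracy $\epsilon$ is therefore polynomial in $S$ and $1/\epsilon$ whenever $R_0$ can be taken polynomial in $S$ and $1/\varepsilon_0$.

## 5. Examples

### 5.1. A linear-quadratic problem on which unweighted training diverges

Let $n=m=1$, $A=\mathbb R$, and
$$dX_t=\alpha_tdt+\sigma dW_t,\qquad f=-\tfrac12(a^2+x^2),\qquad F=\tfrac12x^2 .$$
Then $V=\frac12x^2+\frac12\sigma^2(T-t)$ and $\mathcal H=-\frac12(a-x)^2$. The problem is regular with $L=1$, and $\alpha^*=P=x$. Consider the models
$$u_\theta=x+\theta\psi(t),\qquad p_\phi=x+\phi\psi(t),$$
which contain the exact solution.

**Proposition 5.1.**

(i) Let $T>2$ and $\psi\equiv1$. Run Algorithm 1 of Dupret and Cheridito (2026) with any time step, any batch size and any learning rates $\eta_p,\eta_\alpha\in(0,\frac12]$. For all initial parameters outside one line, the expected optimality gap of $u_{\theta_k}$ grows exponentially in $k$.

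(ii) Let $\sigma=0$, $X_0=0$ and $\Theta=\Phi=[-1,1]$. Run Algorithm 1 of Section 4 with arbitrary positive weights, and put $\mathsf W(\tau)=\sum_{t_i<\tau}hw_i$. Suppose that $\mathsf W(\tau)\le2\mathsf W(\tau-2)$ for some grid time $\tau>2$, and take $\psi=\mathbf 1_{[0,\tau)}$. Then for every $\eta$, the iteration started at $(1,1)$ never moves, and $\operatorname{Err}\ge\tau$.

See Appendix 7.7 for the proof. Weights that work for all these models must more than double their cumulative mass every two units of time.

### 5.2. Interacting systems without the curse of dimensionality

Let $A=\mathbb R^n$ and
$$dX_t=\alpha_tdt+\sigma dW_t+\int_E\gamma(z)\widetilde{\mathsf N}(dt,dz),\qquad f=f_0(x)-\tfrac12|a|^2 ,$$
where $\sigma$ is any constant matrix. The rewards are real trigonometric sums over a finite set $\Xi\subset\mathbb R^n\setminus\{0\}$:
$$F(x)=\sum_{\xi\in\Xi}\widehat F(\xi)\mathrm e^{\mathrm i\xi\cdot x},\qquad f_0(x)=\sum_{\xi\in\Xi}\widehat f(\xi)\mathrm e^{\mathrm i\xi\cdot x}.$$
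Put $\kappa=|\widehat F|+T|\widehat f|$, which we may assume positive on $\Xi$. Let $\Lambda$ bound the interaction strength:
$$\max_{\xi\in\Xi}\sum_{\xi'\in\Xi}|\xi\cdot\xi'|\,\kappa(\xi')\le\Lambda .\tag{5.1}$$

For instance, take $f_0=0$ and $F=\sum_{j<l}J_{jl}\cos(x_j-x_l)$ with a symmetric matrix $(J_{jl})$. Then $\Lambda=2\max_j\sum_l|J_{jl}|$ is admissible. This covers lattice and mean-field couplings of arbitrary signs, with $\Lambda$ independent of $n$ and total reward of order $n$.

Suppose that $\varrho:=\mathrm e\Lambda T<1$. We choose an initialization law $\pi$ with three independent components. The bias is uniform over one period of the cosine. The time frequency has density proportional to $(1+|s|)^{-6}$. The space frequency, whose law we call $\pi_x$, is sampled as follows.

1. Draw $k\ge1$ with probability proportional to $\varrho^{k/2}$, and then a uniform labelled tree on $\{1,\dots,k\}$, rooted at $1$.
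2. Draw $\xi_1\in\Xi$ with probability proportional to $\kappa$. Give each child of a vertex with frequency $\xi$ an independent frequency $\xi'$, with probability proportional to $|\xi\cdot\xi'|\kappa(\xi')$.
3. Return $\xi_1+\dots+\xi_k$.

**Theorem 5.2.** Assume (5.1) and $\mathrm e\Lambda T<1$. Let $S_0$ bound $n$, $d$, $\bar\nu$, $|\Xi|$, $\sum\kappa$, $\max_\Xi|\xi|$, $|(0,\sigma,\gamma)|_{10}$ and $\mathbb E|X_0|^{10}$. For every $\epsilon\in(0,1)$, Algorithm 1 with cosine networks (4.3), this law $\pi$, and hyperparameters depending only on $\Lambda,T,S_0,\epsilon$ achieves $\mathbb E\operatorname{Err}(\bar\theta,\bar\phi)\le\epsilon$. Its expected total cost, counted as in Remark 2, is at most
$$C(\Lambda,T)\,S_0^{\,c}\,\epsilon^{-5},$$
where $c$ is an absolute constant.

See Appendix 7.8 for the proof. It uses the tree expansion of Brydges and Kennedy (1987). Related approximation results for nondegenerate HJB equations, without training, are due to Feng and Lu (2025) and Ji and Wang (2026).

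**Remark 3.** The restriction on $T$ is sharp up to the factor $\mathrm e$. Take $n=1$, no noise, $X_0=0$, $f_0=0$ and $F=-\Lambda\cos x$. The networks start at zero and all updates vanish. If $\Lambda T>1$, a small nonzero constant control does strictly better. This example also shows that Assumption 2.2 cannot simply be dropped.

## 6. Conclusion

For regular jump-diffusion control problems, time-weighted deep PMP training converges to the global optimum with wide two-layer networks. When the horizon and the structural constant $L$ are fixed, polynomial approximability of the exact solution implies a polynomial cost for the whole algorithm. Without the weights, training can diverge even when the solution is represented exactly.

The analysis has clear limits. It concerns networks near their initialization, and its constants are exponential in $\lambda T$, with a value of $\lambda$ that we have not optimized. The guaranteed control is obtained by running the network along its Euler path. Non-Lipschitz models, such as those with a cubic Allen–Cahn drift, are not covered.

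## 7. Appendix

### 7.1. Moment and consistency estimates

Write $\widetilde{\mathsf N}_i(dz)=\widetilde{\mathsf N}((t_i,t_{i+1}],dz)$ and $\mathcal E_i(r)=h\big(\int r\,d\nu-\bar\nu r(\zeta_i)\big)$. Then
$$\mathcal I_i(p,q,r)=hp+q\Delta W_i+\int r\,d\widetilde{\mathsf N}_i+\mathcal E_i(r).$$
The last three terms are independent and centred, and
$$\mathbb E|\mathcal E_i(r)|^k\le2^kh^k\bar\nu^{k-1}\|r\|_{L^k}^k.\tag{7.1}$$
For $k\ge2$, Kunita's inequality states that
$$\mathbb E\Big|\int r\,d\widetilde{\mathsf N}_i\Big|^k\le C_k\big(h^{k/2}\|r\|_{L^2}^k+h\|r\|_{L^k}^k\big).$$
It holds in every Hilbert space with a constant depending only on $k$ (Marinelli and Röckner, 2014). Since $h\le1$ and $h\bar\nu\le1$, we obtain for $2\le k\le10$
$$\mathbb E|\mathcal I_i(U)-hp|^2\le2h|U|^2,\qquad\mathbb E|\mathcal I_i(U)|^k\le Ch|U|_k^k.\tag{7.2}$$

The first component of $\mathcal R_iY$ is $\mathbb E_iY$. Testing (3.3) with $U=(0,q,r)$ and using Cauchy–Schwarz therefore gives
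$$|\mathcal R_iY|^2\le|\mathbb E_iY|^2+\frac2h\mathbb E_i|Y-\mathbb E_iY|^2.\tag{7.3}$$

**Lemma 7.1.** Let $2\le k\le10$ and $Y_{i+1}=Y_i+\mathcal I_i(U_i')$, where $U'$ is adapted and $|U_i'|_k\le C(|Y_i|+\chi_i)$. Then
$$\max_i\mathbb E|Y_i|^k\le C\big(\mathbb E|Y_0|^k+\max_i\mathbb E\chi_i^k\big).$$

*Proof.* In any Euclidean space,
$$|y+z|^k\le|y|^k+k|y|^{k-2}y\cdot z+C(|y|^{k-2}|z|^2+|z|^k).$$
By (7.2) and Young's inequality, $\mathbb E_i|Y_{i+1}|^k\le(1+Ch)|Y_i|^k+Ch|U_i'|_k^k$. Gronwall's lemma concludes. ∎

Put $\Gamma_i=1+|X_i|+|B_i|_{10}$. The projection in (3.1) ensures that $\Gamma_i\le C(S+|X_i|)$. Hence, uniformly in $u$,
$$\max_{i\le N}\mathbb E|X_i|^{10}+\max_{i<N}\mathbb E\Gamma_i^{10}\le Q.\tag{7.4}$$
The labels are sums of reward gradients multiplied by Jacobians of the frozen-action flow. Lemma 7.1 bounds the tenth moments of these Jacobians, so the labels are square-integrable.

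Applying the mean value theorem to the jump component gives
$$|\mathcal U[g]_i|\le C[g]_1\Gamma_i^3,\qquad|\mathcal U[g]_i|_4\le CR\,\Gamma_i^2\quad\text{if }|g|,|\nabla g|\le R(1+|x|).\tag{7.5}$$
These bounds also hold for matrix-valued $g$.

**Lemma 7.2.** Let $\mathsf D_i=(\partial_tP+\mathcal L^{B_i}P)(t_i,X_i)$. With $\rho_i=Qh^{\beta/2}\Gamma_i^5$,
$$|\mathbb E_iP_{i+1}-P_i-h\mathsf D_i|\le h\rho_i,\qquad|\mathcal R_iP_{i+1}-U_i^*|\le\rho_i.$$

*Proof.* We work under $\mathbb E_i$. For $s\in[t_i,t_{i+1}]$, put
$$\Delta_s=b_i(s-t_i)+\sigma_i(W_s-W_{t_i})+\int\gamma_i(z)\widetilde{\mathsf N}((t_i,s],dz).$$
Then $X_{i+1}=X_i+\Delta_{t_{i+1}}+\mathcal E_i(\gamma_i)$. As in (7.2), $\mathbb E_i|\Delta_s|^k\le Ch\Gamma_i^k$ for $2\le k\le10$.

Apply Itô's formula to $P(s,X_i+\Delta_s)$. At $s=t_i$, the drift, Brownian and jump integrands are $\mathsf D_i$, $q_i^*$ and $r_i^*$, where $U_i^*=(P_i,q_i^*,r_i^*)$. Express the jump terms by Taylor's formula with integral remainder. Assumption 2.2(iii) then shows that each integrand differs from its initial value by at most
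$$Q\,\Gamma_i^2(\Gamma_i+|\Delta_{s-}|)^2\big(|\Delta_{s-}|+\sqrt h\big)^\beta,$$
in $L^2(\nu)$ for the jump integrand. The conditional second moment of this bound is at most $Q\Gamma_i^{10}h^\beta$.

Adding $\mathcal E_i(\gamma_i)$ to the argument changes $P$ by at most $Qh\Gamma_i^2$ in conditional $L^2$, by (7.1). This term is centred and independent of $\Delta$. A second-order expansion therefore shows that it changes the conditional mean by at most $Qh^2\Gamma_i^4$. Altogether,
$$P_{i+1}=P_i+h\mathsf D_i+q_i^*\Delta W_i+\int r_i^*\,d\widetilde{\mathsf N}_i+\mathsf r_i,\qquad|\mathbb E_i\mathsf r_i|\le h\rho_i,\quad\mathbb E_i|\mathsf r_i|^2\le h\rho_i^2 .$$
This proves the first claim.

By the Itô isometry and the independence of $\zeta_i$,
$$\mathcal R_iP_{i+1}=U_i^*+(h\mathsf D_i,0,0)+\mathcal R_i\mathsf r_i .$$
The second claim follows from $|\mathsf D_i|\le Q\Gamma_i^4$ and (7.3), after enlarging $Q$. ∎

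### 7.2. Proof of Proposition 3.1

Put $y_i=\mathbb E_i\widehat p_i-P_i$ and $z_i=\mathcal R_iy_{i+1}$. Then $y_N=0$, and $Z_i=z_i+\mathcal R_iP_{i+1}$ by the tower property. From (3.2) and (3.3),
$$\mathbb E_i\widehat p_i=\mathbb E_i\widehat p_{i+1}+h\nabla_xf_i+h(\partial_xB_i)^*Z_i .$$
Subtract $P_i$ and use Lemma 7.2, (2.2) and (2.3). This gives
$$y_i=\mathbb E_iy_{i+1}+h\big((\partial_xB_i)^*z_i+s_i\big),\qquad|s_i|\le L|\alpha_i^*-a_i|+2L\rho_i .$$
By Young's inequality,
$$|y_i|^2\le\Big(1+\frac{\lambda h}2\Big)\Big(|\mathbb E_iy_{i+1}|^2+\frac{4h}\lambda\big(L^2|z_i|^2+|s_i|^2\big)\Big).$$

Since $\lambda\ge2$ and $h\le1$, we have $\mathrm e^{-\lambda h}(1+\lambda h/2)\le\mathrm e^{-h}\le1-h/2$. Moreover, (7.3) implies
$$\Big(1-\frac h2\Big)|\mathbb E_iy_{i+1}|^2\le\mathbb E_i|y_{i+1}|^2-\frac h2|z_i|^2 .$$
With $w_{-1}=w_0\mathrm e^{-\lambda h}$ and $4L^2/\lambda\le\frac14$, these inequalities combine to
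$$w_{i-1}\mathbb E|y_i|^2\le w_i\mathbb E|y_{i+1}|^2-\frac h4w_i\mathbb E|z_i|^2+\frac{4h}\lambda w_i\mathbb E|s_i|^2 .$$
Summing over $i$ yields $\|z\|_w\le4\lambda^{-1/2}\|s\|_w$. Finally, $|Z_i-U_i^*|\le|z_i|+\rho_i$, and $\|\rho\|_w\le Qh^{\beta/2}$ by (7.4). ∎

### 7.3. Proof of Proposition 3.2

We drop the index $i$. Write $v=\delta+\mathsf n$, where
$$\delta=\alpha^*-a,\qquad\mathsf n=L^{-3}G^*-(u-a).$$
Optimality of $\alpha^*$ gives $G^*\cdot\delta\ge0$. The projection property gives $(u-a)\cdot\delta\le0$. Therefore
$$0\le G^*\cdot\delta\le L^3\,\mathsf n\cdot\delta,\qquad|\delta|^2+|\mathsf n|^2\le|v|^2.\tag{7.6}$$
By (2.2) and (3.4),
$$G=(\nabla_a\mathcal H(a)-G^*)+L^3\mathsf n+(\partial_aB)^*e.\tag{7.7}$$
Use Assumption 2.2(ii) and $L|\delta||\mathsf n|\le\frac1{2L}|\delta|^2+\frac{L^3}2|\mathsf n|^2$ to obtain
$$G\cdot v\ge\frac{|\delta|^2}L-L|\delta||\mathsf n|+L^3|\mathsf n|^2+L^3\mathsf n\cdot\delta-L|e||v|\ge\frac{|v|^2}{2L}-L|e||v| .$$

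For $\lambda\ge2^{10}L^6$, Proposition 3.1 and (7.6) give
$$\|Z-U^*\|_w\le\frac{\|v\|_w}{8L^2}+Qh^{\beta/2}.\tag{7.8}$$
Since $U-Z=e-(Z-U^*)$, the left side of (3.5) is at least
$$\frac{\|v\|_w^2}{2L}-2L\|v\|_w\|e\|_w+8L^3\|e\|_w^2-Qh^{\beta/2}\|e\|_w .$$
Now $2L\|v\|_w\|e\|_w\le\frac1{4L}\|v\|_w^2+4L^3\|e\|_w^2$, and Young's inequality absorbs the last term. This proves (3.5). Estimate (3.6) follows from (7.6)–(7.8). ∎

### 7.4. Proof of Proposition 3.3

The function $V$ has quadratic growth and $\mathcal H\le0$. Itô's formula and localization therefore give, for every admissible $\alpha$,
$$\mathbb EV(0,X_0)-J(\alpha)=-\mathbb E\int_0^T\mathcal H(t,X_t^\alpha,\alpha_t)\,dt\ge0.\tag{7.9}$$
In particular, $J^*\le\mathbb EV(0,X_0)$.

Let $\bar X=X^{\bar a}$, and put $D(t)=\mathbb E|\bar X_t-X_i|^2$ for $t\in(t_i,t_{i+1}]$. The accumulated quadrature errors form a martingale with second moment at most $Qh$, by (7.1). An Euler increment within one step also has second moment at most $Qh$. The two state processes use the same actions, so the Itô isometry and Assumption 2.1(i)–(ii) give
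$$D(t)\le Qh+C\int_0^tD(s)\,ds .$$
Hence $D(t)\le Qh$. No Lipschitz constant of $u$ enters.

Let $\bar\alpha^*$ and $\bar G^*$ denote values at $(t,\bar X_t)$, and put $\chi=|\bar\alpha^*-\alpha_i^*|+|\bar G^*-G_i^*|$. Then $\mathbb E\chi^2\le Qh^\beta$ by Assumption 2.2(iii). Integrating $\nabla_a\mathcal H$ along a segment gives
$$-\mathcal H(t,\bar X_t,a_i)\le\bar G^*\cdot(\bar\alpha^*-a_i)+\frac L2|\bar\alpha^*-a_i|^2 .$$
The first term on the right equals
$$(\bar G^*-G_i^*)\cdot(\bar\alpha^*-a_i)+G_i^*\cdot(\bar\alpha^*-\alpha_i^*)+G_i^*\cdot\delta_i .$$
The middle term is nonpositive by optimality of $\alpha_i^*$. The last is at most $L^3|v_i|^2$ by (7.6). Since $|\bar\alpha^*-a_i|\le\chi+|v_i|$, we obtain $-\mathcal H(t,\bar X_t,a_i)\le C(\chi^2+|v_i|^2)$. Insert this into (7.9) and use $w_i\ge\mathrm e^{-\lambda T}$. ∎

### 7.5. Proof of Theorem 4.2

**Step 1: Second moments of the updates.** We claim that, uniformly in the parameters and in $h$,
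$$\mathbb E|\mathsf g|^2+\mathbb E|\nabla_\phi\ell|^2\le QR^4.\tag{7.10}$$
For adapted $U'$ and $U''$, Hölder's inequality gives
$$\mathbb E_i\langle U_i',U_i''\rangle_{\zeta_i}^2\le Q|U_i'|_4^2|U_i''|_4^2 .\tag{7.11}$$
Together with (7.5), this yields $\mathbb E_i|\widehat G_i|^2\le QR^2\Gamma_i^4$. The bound on $\mathsf g$ follows from (4.2), Cauchy–Schwarz and (7.4).

For $\ell$, let $\xi$ be an independent standard Gaussian vector in parameter space, revealed at time zero. Then $\mathbb E|\nabla_\phi\ell|^2=\mathbb E(\xi\cdot\nabla_\phi\ell)^2$. With $U_i'=w_i\,\mathcal U[D_\phi p_\phi\,\xi]_i$,
$$\xi\cdot\nabla_\phi\ell=\sum_ih\langle U_i',U_i\rangle_{\zeta_i}-\sum_i\widehat p_{i+1}\cdot\mathcal I_i(U_i').$$
Every linear map $\mathsf A$ into a Hilbert space satisfies $\mathbb E|\mathsf A\xi|^4\le3\|\mathsf A\|_{\rm HS}^4$. Apply this in $\mathbb U$, and pointwise in $z$ for the $L^4(\nu)$ norm. With (7.5), it gives $\mathbb E|U_i'|_4^4\le QR^4$. By (7.11), the first sum has second moment at most $QR^4$.

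The second sum is anticipating, and we treat it by duality. Let $Y_0=0$ and
$$Y_{i+1}=Y_i+\mathcal I_i(\partial_xB_iY_i+U_i').$$
By (3.2),
$$\widehat p_{i+1}\cdot Y_{i+1}-\widehat p_i\cdot Y_i=\widehat p_{i+1}\cdot\mathcal I_i(U_i')-h\nabla_xf_i\cdot Y_i .$$
Hence, pathwise,
$$\sum_i\widehat p_{i+1}\cdot\mathcal I_i(U_i')=\nabla F(X_N)\cdot Y_N+\sum_ih\nabla_xf_i\cdot Y_i .$$
Lemma 7.1 gives $\mathbb E|Y_i|^4\le QR^4$. By (7.4), this sum has second moment at most $QR^2$, which proves (7.10).

**Step 2: The mean update.** Fix $(\theta,\phi)$. Let $g_1$ and $g_2$ be the two fields inside the brackets in Assumption 4.1(ii). By (3.3) and the linearity of $\mathcal U$,
$$\mathbb E\,\mathsf g\cdot(\theta^\circ-\theta)=\langle G,v+g_1\rangle_w,\qquad\mathbb E\nabla_\phi\ell\cdot(\phi-\phi^\circ)=\langle U-Z,\,e-\mathcal U[g_2]\rangle_w .$$
By (7.4) and (7.5), $\|g_1\|_w+\|\mathcal U[g_2]\|_w\le Q\varepsilon$. Proposition 3.2 and Young's inequality give
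$$\mathbb E\,\mathsf g\cdot(\theta^\circ-\theta)+8L^3\,\mathbb E\nabla_\phi\ell\cdot(\phi-\phi^\circ)\ge\frac{\mathcal D(\theta,\phi)}{8L}-Q(\varepsilon^2+h^\beta),\tag{7.12}$$
where $\mathcal D=\|v\|_w^2+\|e\|_w^2$ is computed on the trajectory generated by $u_\theta$.

**Step 3: Telescoping.** Put $\Psi_k=|\theta_k-\theta^\circ|^2+8L^3|\phi_k-\phi^\circ|^2$, so that $\Psi_0\le CR^2$. Projections do not increase these distances, and each trajectory uses fresh noise. Thus (7.10) and (7.12) imply
$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\frac\eta{4L}\mathbb E\mathcal D(\theta_k,\phi_k)+Q\eta(\varepsilon^2+h^\beta)+Q\eta^2R^4 .$$
Sum over $k<K$ and divide by $\eta K$. The theorem follows, because $\operatorname{Err}\le C\mathcal D+Qh^\beta$ by Proposition 3.3 and (7.6). ∎

### 7.6. Proof of Theorem 4.3

We write $g_\theta$ for either network.

**Step 1: Size and linearization.** Put $\Omega_j=R_0+|\omega_j^0|$ and $\mathsf m=(M^{-1}\sum_j\Omega_j^4)^{1/4}$. Then $\mathbb E\mathsf m^4\le16R_0^4$ and $\max_j\Omega_j\le M^{1/4}\mathsf m$. On the parameter ball, $|c_j|\le2R_0$ and $|\omega_j|\le\Omega_j$.

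Consider the neuron $c_j\varsigma(\omega_j\cdot y)$ together with its $x$-Jacobian. Their first derivatives in $(c_j,\omega_j)$ are bounded by $QR_0\Omega_j(1+|x|)$, and their second derivatives by $QR_0\Omega_j(1+|x|)^2$. The network vanishes at initialization, so Assumption 4.1(i) holds with $R=QR_0^2\mathsf m$. The parameter Hessian is block diagonal over neurons. Hence, for $\theta,\theta'$ in the ball,
$$[g_{\theta'}-g_\theta-D_\theta g_\theta(\theta'-\theta)]_1\le QR_0^3\,\mathsf m\,M^{-1/4}.\tag{7.13}$$

**Step 2: The comparison parameter.** Let $g=\int c(\omega)\varsigma(\omega\cdot y)d\pi\in\mathcal B_\pi(R_0)$ be the given approximant. Define $\theta^\circ$ by $\omega_j=\omega_j^0$ and $c_j=c_j^0+c(\omega_j^0)/\sqrt M$. It lies in the ball.

Each entry of $g_{\theta^\circ}-g$ and of its $x$-Jacobian is a centred empirical mean of $\chi(\omega)\psi(\omega\cdot y)$. Here $\psi\in\{\varsigma,\varsigma'\}$ and $|\chi|\le R_0(1+|\omega|)$. We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For independent signs $\epsilon_j$, contractions $\varphi_j$ vanishing at zero, and $s$ ranging over a bounded subset of $\mathbb R^M$, it gives
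$$\mathbb E\sup_s\Big|\sum_j\epsilon_j\varphi_j(s_j)\Big|^2\le4\,\mathbb E\sup_s\Big|\sum_j\epsilon_js_j\Big|^2 .$$
Symmetrize and separate the constant $\psi(0)$. With $\chi_j=\chi(\omega_j^0)$, apply the principle to $s_j=\chi_j\omega_j^0\cdot y$ and $\varphi_j(s)=\chi_j(\psi(s/\chi_j)-\psi(0))$, omitting terms with $\chi_j=0$. The supremum of the entry over $|y|\le2^l$ then has second moment at most
$$\frac CM\int\chi^2(1+4^l|\omega|^2)\,d\pi\le\frac{C4^lR_0^6}M .$$
On the $l$-th dyadic shell, $(1+|x|)^{-4}\le C16^{-l}$. Summing over shells and entries gives $\mathbb E[g_{\theta^\circ}-g]_1^2\le QR_0^6/M$.

Together with (7.13), this shows that Assumption 4.1 holds with random constants satisfying
$$\mathbb ER^4\le QR_0^{12},\qquad\mathbb E\varepsilon^2\le C\varepsilon_0^2+QR_0^8M^{-1/2}.$$
Apply Theorem 4.2 conditionally on the initialization and take expectations. This proves (i).

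**Step 3: Density.** Let $\varsigma=\cos$, and let $\pi$ have full support. Averaging over small balls in $\omega$ shows that every vector multiple of $\cos(\omega\cdot y)$ is a $[\cdot]_1$-limit of elements of $\bigcup_{R_0}\mathcal B_\pi(R_0)$. The same then holds for trigonometric polynomials.

The fields $P$ and $\nabla P$ are continuous and grow at most linearly. Cutting off and mollifying therefore approximates $P$ in $[\cdot]_1$ by a smooth compactly supported field. Periodizing with a large period and truncating the Fourier series approximates that field by a trigonometric polynomial. The same argument applies to $u^*$ in $[\cdot]_0$. Hence $\varepsilon_0\to0$ as $R_0\to\infty$. Since $Q$ does not depend on $R_0$, part (ii) follows from (i). ∎

### 7.7. Proof of Proposition 5.1

Here $\widehat p_i=X_N-h\sum_{j=i}^{N-1}X_j$. Substituting the dynamics gives
$$\widehat p_i=X_i+\theta h\sum_{j=i}^{N-1}\psi(t_j)+\sigma(W_T-W_{t_i}).\tag{7.14}$$

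(i) The original algorithm takes a gradient step on the average of $|p_\phi(t_i,X_i)-\widehat p_i|^2$ over $i=0,\dots,N$. It then takes a step on $|\nabla_aH|^2=(\phi-\theta)^2$, using the new $\phi$. Put $s=2\eta_p$ and $s'=2\eta_\alpha$. By (7.14), the expected parameters obey
$$\phi^+=(1-s)\phi+\frac{sT}2\theta,\qquad\theta^+=(1-s')\theta+s'\phi^+ .$$
The matrix $\mathsf A$ of this recursion satisfies
$$\det(I-\mathsf A)=ss'(1-T/2)<0,\qquad\det\mathsf A=(1-s)(1-s')\ge0 .$$
One eigenvalue therefore exceeds $1$, and the other lies in $[0,1)$. The expanding eigenvector has $\theta\ne0$, since otherwise its eigenvalue would be $1-s$. Thus $|\mathbb E\theta_k|$ grows exponentially unless the initial point lies on the stable line. By (7.9), the gap of the feedback $x+\theta$ is $T\theta^2/2$, and Jensen's inequality concludes.

(ii) At $(1,1)$ we have $X_i\ge0$, and the projection of actions is inactive. Also $G_i=p_\phi(t_i,X_i)-a_i=0$, so $\theta$ does not move. For $t_i<\tau$, (7.14) gives $\widehat p_{i+1}=\widehat p_i+hX_i\ge X_i+\tau-t_i$. Therefore
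$$\partial_\phi\ell\le\sum_{t_i<\tau}hw_i\big(1-(\tau-t_i)\big)\le\mathsf W(\tau)-2\mathsf W(\tau-2)\le0,$$
and the projected step returns $\phi=1$. Finally, $h\sum_i|a_i-\alpha_i^*|^2=\tau$. ∎

### 7.8. Proof of Theorem 5.2

In this proof, $C$ depends only on $\Lambda$ and $T$, and $Q=CS_0^c$.

**Step 1: Tree expansion.** Put $\tau=T-t$ and $\mathcal L=\mathcal L^{(0,\sigma,\gamma)}$. The HJB equation reads
$$\partial_\tau V=\mathcal LV+\tfrac12|\nabla V|^2+f_0,\qquad V|_{\tau=0}=F.$$
We have $\mathcal L\mathrm e^{\mathrm i\xi\cdot x}=-\psi(\xi)\mathrm e^{\mathrm i\xi\cdot x}$, where $\operatorname{Re}\psi\ge0$ and $|\psi(\xi)|\le S_0^2|\xi|^2$.

For a finite family $(\xi_l)_{l\in I}$ in $\Xi$, put $\xi_I=\sum_{l\in I}\xi_l$. Define functions of $\tau$ by
$$c_{\{l\}}'=-\psi(\xi_l)c_{\{l\}}+\widehat f(\xi_l),\qquad c_{\{l\}}(0)=\widehat F(\xi_l),$$
$$c_I'=-\psi(\xi_I)c_I-\sum_{\{I_1,I_2\}}(\xi_{I_1}\cdot\xi_{I_2})c_{I_1}c_{I_2},\qquad c_I(0)=0\quad(|I|\ge2).$$
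The sum runs over unordered partitions of $I$ into two nonempty sets. With $I=\{1,\dots,k\}$, let
$$V_k=\frac1{k!}\sum_{\xi_1,\dots,\xi_k\in\Xi}c_I(\tau)\,\mathrm e^{\mathrm i\xi_I\cdot x}.$$
Then $\partial_\tau V_1=\mathcal LV_1+f_0$, and $\partial_\tau V_k=\mathcal LV_k+\frac12\sum_{l=1}^{k-1}\nabla V_l\cdot\nabla V_{k-l}$ for $k\ge2$. In particular, each $V_k$ is real.

Define
$$\mathcal T_I=\prod_{l\in I}\kappa(\xi_l)\sum_{\text{trees on }I}\ \prod_{\text{edges }\{l,l'\}}|\xi_l\cdot\xi_{l'}| .$$
Deleting one of the $k-1$ edges splits a tree into two trees. Hence
$$\sum_{\{I_1,I_2\}}|\xi_{I_1}\cdot\xi_{I_2}|\,\mathcal T_{I_1}\mathcal T_{I_2}\le(k-1)\mathcal T_I .$$
Duhamel's formula and induction on $k$ give $|c_I|\le\tau^{k-1}\mathcal T_I$.

Let $D=S_0^4+1/T$. Differentiate the recursion and use Leibniz's rule, together with $|I_1|^2+|I_2|^2\le k^2$. Induction on $j$ gives
$$|\partial_\tau^jc_I|\le(Dk^2)^j\,T^{k-1}\mathcal T_I.\tag{7.15}$$

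Let $\mu_k$ be the law of the sampled space frequency given $k$. There are $k^{k-2}$ labelled trees, and $k^k/k!\le\mathrm e^{k-1}$. The normalizing constant for each child is at most $\Lambda$, and that for the root is at most $S_0$. By (7.15), the Fourier coefficients of $V_k$ therefore satisfy
$$|\partial_\tau^j\widehat V_k(\tau,\xi)|\le S_0(Dk^2)^j\varrho^{k-1}\mu_k(\xi).\tag{7.16}$$
The law $\mu_k$ is supported in $|\xi|\le kS_0$. Thus $V=\sum_kV_k$ converges absolutely with all its derivatives, and it solves the HJB equation. Its derivatives of order at most four are bounded by $Q$.

**Step 2: A dimension-free Hessian bound.** Let $y$ be an eigenvector of $\sum_\xi\kappa(\xi)\xi\xi^\top$ with eigenvalue $\mu>0$. Then
$$\mu\,\xi\cdot y=\sum_{\xi'}(\xi\cdot\xi')\kappa(\xi')\,\xi'\cdot y .$$
Choosing $\xi$ to maximize $|\xi\cdot y|$ shows that $\mu\le\Lambda$.

For arbitrary $y$, use $(\xi_I\cdot y)^2\le k\sum_l(\xi_l\cdot y)^2$. In the $l$-th term, root each tree at $l$ and sum out the other frequencies from the leaves inward, using (5.1). This gives
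$$|y^\top\nabla^2V_k\,y|\le\frac{k^k}{k!}(\Lambda T)^{k-1}\sum_\xi\kappa(\xi)(\xi\cdot y)^2\le\varrho^{k-1}\Lambda|y|^2 .$$
Hence $\|\nabla^2V\|_{\rm op}\le\Lambda/(1-\varrho)$. Since $\mathcal H=-\frac12|a-\nabla V|^2$, Assumptions 2.1 and 2.2 hold with
$$L=\max\{1,\Lambda/(1-\varrho)\},\qquad\beta=1,\qquad S=Q,\qquad u^*=\alpha^*=\nabla V .$$

**Step 3: Representation and cost.** By (7.16) and the definition of $\pi_x$, for $j\le6$,
$$|\xi|\,|\partial_t^j\widehat V(t,\xi)|\le Q\sum_kk^{13}\varrho^{k-1}\mu_k(\xi)\le Q\,\pi_x(\xi).$$
Extend each coefficient from $[0,T]$ to a $C^6$ function supported in $[-1,T+1]$, using its endpoint Taylor polynomials and a fixed cutoff. This increases its $C^6$ norm by at most a factor $C$. The time Fourier transform of $\mathrm i\xi\widehat V(\cdot,\xi)$ is then bounded by $Q\pi_x(\xi)(1+|s|)^{-6}$.

For complex $z$ and a uniform bias $\omega_0$,
$$\operatorname{Re}(z\mathrm e^{\mathrm i\vartheta})=\mathbb E\big[2\operatorname{Re}(z\mathrm e^{-\mathrm i\omega_0})\cos(\omega_0+\vartheta)\big].$$
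Fourier inversion in time therefore shows that $\nabla V\in\mathcal B_\pi(R_0)$ with $R_0=Q$. Enlarging $Q$ also ensures that $\int|\omega|^4d\pi\le R_0^4$.

Apply Theorem 4.3(i) with $\varepsilon_0=0$, $\lambda=2^{10}L^6$, $N=\lceil Q/\epsilon\rceil$ and $M=K=\lceil Q/\epsilon^2\rceil$. The expected error is at most $\epsilon$. One sample from $\pi$ has expected cost at most $Q$, so the total expected cost is at most $QKNM\le Q\epsilon^{-5}$. ∎

## References

Blanchet, J., Hao, L., and Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Bokanowski, O., Chassagneux, J.-F., Scaratti, M., and Warin, X. (2026). Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.

Bouchard, B. and Elie, R. (2008). Discrete-time approximation of decoupled forward-backward SDE with jumps. *Stochastic Process. Appl.*, 118.

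Brydges, D. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48.

Chen, X., Hu, Y., and Zhao, M. (2024). Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138.

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Cohen, S. N., Hebner, J., Jiang, D., and Sirignano, J. (2025). Neural actor-critic methods for Hamilton–Jacobi–Bellman PDEs: asymptotic analysis and numerical studies. arXiv:2507.06428.

Domingo-Enrich, C. and Han, J. (2026). Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580.

Dupret, J.-L. and Cheridito, P. (2026). Deep Pontryagin learning for continuous-time stochastic control with jumps. arXiv:2610.26718.

El Karoui, N., Peng, S., and Quenez, M. C. (1997). Backward stochastic differential equations in finance. *Math. Finance*, 7.

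Feng, Y. and Lu, J. (2025). Solution theory of Hamilton–Jacobi–Bellman equations in spectral Barron spaces. arXiv:2503.18656.

Gelphman, E., Verma, D., Yang, N. T., Osher, S., and Wu Fung, S. (2026). On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.

Han, J. and E, W. (2016). Deep learning approximation for stochastic control problems. arXiv:1611.07422.

Han, J. and Long, J. (2020). Convergence of the deep BSDE method for coupled FBSDEs. *Probab. Uncertain. Quant. Risk*, 5.

Huh, J., Kim, Y., and Jeong, S. (2026). Self-consistent adjoint policy iteration for constrained dynamic portfolio choice. arXiv:2608.17808.

Ji, S. and Wang, X. (2026). Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

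Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ma, J., Protter, P., and Yong, J. (1994). Solving forward-backward stochastic differential equations explicitly: a four step scheme. *Probab. Theory Related Fields*, 98.

Marinelli, C. and Röckner, M. (2014). On maximal inequalities for purely discontinuous martingales in infinite dimensions. *Séminaire de Probabilités XLVI*.

Rahimi, A. and Recht, B. (2008). Uniform approximation of functions with random bases. *Allerton Conference*.

Reisinger, C., Stockinger, W., and Zhang, Y. (2023). Linear convergence of a policy gradient method for some finite horizon continuous time control problems. *SIAM J. Control Optim.*, 61.

Robinson, S. M. (1992). Normal maps induced by linear transformations. *Math. Oper. Res.*, 17.

Ross, S., Gordon, G., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

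Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42.

Wang, L., Cai, Q., Yang, Z., and Wang, Z. (2020). Neural policy gradient methods: global optimality and rates of convergence. *ICLR*.

Zhou, M. and Lu, J. (2023). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
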